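\documentclass{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\xs}{x^{\star}}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\abr}[1]{\left\langle#1\right\rangle}
\newcommand{\algname}[1]{\textsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\textbf{Stochastic Proximal Point Methods under Expected Similarity:\\ Tight Complexity without Monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
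Sadiev, Condat and Richt\'arik proved that a root of the average of $n$ operators can be found with $\cO((n+\kappa^2)\log\frac1\epsilon)$ calls, if every operator is $\mu$-strongly monotone and the family has expected similarity $\delta=\kappa\mu$. We remove the monotonicity requirement. The operators may be $\rho$-hypomonotone, and their average only has to be $\mu$-strongly monotone relative to the solution. With $\chi=1+\rho/\mu$, we obtain the complexity $(n+\chi+\min\{\kappa^2,\kappa\sqrt{n\chi}\})\log\frac1\epsilon$, up to logarithmic factors in $\chi$, without ever evaluating the average operator. A variant applies to arbitrary distributions. For $\kappa^2\gtrsim n$ and $\rho\gtrsim\mu$, we prove a lower bound for zero-respecting algorithms that matches up to logarithmic factors in $\chi$, and up to a constant when $n\chi\le\kappa^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

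Let $\cX$ be a finite-dimensional real Hilbert space, and let $A_\xi$ be set-valued operators on $\cX$ indexed by a random variable $\xi$ with distribution $\cD$. This paper is about the inclusion
\begin{equation}\label{eq:prob}
\text{Find}~~\xs\in\cX~~\text{such that}~~0\in A(\xs),\qquad A\eqdef\E_{\xi\sim\cD}[A_\xi],
\end{equation}
and about its finite-sum case, in which $\cD$ is uniform on $[n]\eqdef\{1,\ldots,n\}$ with $n\ge2$:
\begin{equation}\label{eq:sum}
\text{Find}~~\xs\in\cX~~\text{such that}~~0\in\frac1n\sum_{i=1}^nA_i(\xs).
\end{equation}
We give linearly convergent methods based on the resolvents of sampled operators, together with lower bounds. Neither the $A_\xi$ nor $A$ need be monotone or continuous.

\subsection{Motivation}

\citet{sad24} studied these problems under \emph{expected similarity}, which bounds the heterogeneity of the operators at $x$, relative to that at $\xs$, by $\delta\|x-\xs\|$. Write $\kappa\eqdef\delta/\mu$. Their Theorem~3 shows that \algname{L-SVRP}, which evaluates $A$ with probability $p$ per iteration, needs $\cO((\kappa^2+1/p)\log\frac1\epsilon)$ iterations. Their Theorem~4 gives a similar bound for \algname{Point-SAGA}, which does not evaluate $A$, under a stronger notion of similarity.

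Both theorems require \emph{every} $A_\xi$ to be $\mu$-strongly monotone, since the proofs rest on the contractivity of each sampled resolvent. Often only the expectation is well behaved. A strongly convex objective can be a sum of nonconvex terms \citep{all18}, and the same can happen for convex--concave saddle functions. We ask whether linear convergence under expected similarity survives in this situation, and at what cost.

Suppose that $A_\xi+\rho I$ is monotone, and let $\chi\eqdef1+\rho/\mu$. For an arbitrary distribution, we show that the complexity of \algname{L-SVRP} remains attainable, up to a factor $\log^2(2\chi)$, for $\rho$ as large as $\delta^2/\mu$ (Theorem~\ref{th:loopless}). For finite sums, we do better and never evaluate $A$ (Theorem~\ref{th:pair}). Theorem~\ref{th:lower} shows that these rates are essentially optimal. Table~\ref{tab} gives the resulting picture: nonmonotone components cost a factor $\sqrt\chi$, until the complexity reaches $\kappa^2$.

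\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Operators $A_i$ & Upper bound & Lower bound & Reference\\
\midrule
$\mu$-strongly monotone & $\kappa^2$ & & \citet{sad24}\\
hypomonotone, $\chi\le\kappa^2/n$ & $\kappa\sqrt{n\chi}$ & $\kappa\sqrt{n\chi}$ & Theorems~\ref{th:pair} and \ref{th:lower}\\
hypomonotone, $\kappa^2/n\le\chi\le\kappa^2$ & $\kappa^2\log^2(2\chi)$ & $\kappa^2$ & Theorems~\ref{th:pair} and \ref{th:lower}\\
hypomonotone, $\kappa^2\le\chi$ & $\chi\log^2(2\chi)$ & $\chi/\log(2\chi)$ & Theorems~\ref{th:pair} and \ref{th:lower}\\
\bottomrule
\end{tabular}
\caption{Number of calls needed for Problem~\eqref{eq:sum} when $\kappa^2\ge2048n$, omitting absolute constants and the factor $\log\frac1\epsilon$. The lower bounds are for $\rho\ge32\mu$, in the model of Section~\ref{sec:lower}.}
\label{tab}
\end{table}

\section{Definitions and Properties of Hypomonotone Operators}

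We use the terminology of \citet{bau17}. The symbol $\E_\xi$ denotes the mean over $\xi\sim\cD$, and $\E$ the expectation over the randomness of an algorithm. A \emph{selection at $x$} is an integrable family $a_\xi\in A_\xi(x)$, and $A(x)$ is the set of the means of these selections. Resolvents and evaluations are assumed measurable.

\subsection{Hypomonotone Operators}

For $\rho\ge0$, an operator $B$ is \emph{(maximally) $\rho$-hypomonotone} if $B+\rho I$ is (maximally) monotone. Examples are the subdifferential of a $\rho$-weakly convex function, and the sum of a monotone operator and any $\rho$-Lipschitz map.

\begin{assumption}[hypomonotonicity and growth]\label{as:hypo}
There exist $\rho\ge0$, $\mu>0$ and a solution $\xs$ of \eqref{eq:prob} with the following properties. The operators $A_\xi$ and $A$ are maximally $\rho$-hypomonotone and have the same domain, and
\begin{equation}\label{eq:growth}
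\abr{a,x-\xs}\ge\mu\sqn{x-\xs}\qquad\text{for every }(x,a)\in\mathrm{gra}(A).
\end{equation}
\end{assumption}

The solution is then unique. The strongly monotone setting of \citet{sad24} is a special case with $\rho=0$. The common domain is implicit in \algname{L-SVRP}, which evaluates $A$ at outputs of sampled resolvents.

\subsection{The Resolvent and the Proximal Point Method}

If $B$ is maximally $\rho$-hypomonotone, $\gamma>0$ and $\gamma\rho<1$, Minty's theorem shows that the resolvent $(I+\gamma B)^{-1}$ is single-valued and defined on all of $\cX$. It can expand distances by the factor $(1-\gamma\rho)^{-1}$. The resolvent of $A$ nevertheless moves every point towards $\xs$. Throughout the paper, we set
\[
\chi\eqdef1+\frac\rho\mu,\qquad \ell\eqdef\lceil\log_2(2\chi)\rceil,\qquad \hat x\eqdef\Big(I+\frac1{2\chi\mu}A\Big)^{-1}(x)\quad\text{for }x\in\cX.
\]

\begin{lemma}[progress of an exact step]\label{lem:ppm}
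Under Assumption~\ref{as:hypo}, $(1+1/\chi)\sqn{\hat x-\xs}\le\sqn{x-\xs}$ for every $x\in\cX$.
\end{lemma}

The exact proximal point method therefore needs $\cO(\chi\log\frac1\epsilon)$ steps. Our methods replace $\hat x$ by a cheap random estimate.

\subsection{Similarity Between Operators}

\begin{assumption}[expected similarity]\label{as:sim}
There exist $\delta>0$ and a selection $a^\star_\xi$ at $\xs$ with mean $0$ such that, for every $(x,a)\in\mathrm{gra}(A)$, some selection $a_\xi$ at $x$ with mean $a$ satisfies
\begin{equation}\label{eq:sim}
\E_\xi\sqn{a_\xi-a-a^\star_\xi}\le\delta^2\sqn{x-\xs}.
\end{equation}
\end{assumption}

For each $x$ in the domain, we fix one selection $a_\xi(x)$ satisfying \eqref{eq:sim}, with mean $a(x)$. \emph{Evaluating} $A_\xi$ or $A$ at $x$ returns $a_\xi(x)$ or $a(x)$. A \emph{call} is one evaluation, or one resolvent, of one $A_\xi$.

Inequality \eqref{eq:sim} is that of \citet[Assumption~2]{sad24}, with two differences in the quantifiers. They require it for all selections, whereas we need one selection per mean, which allows a constraint or regularizer shared by the operators. On the other hand, they let $a^\star_\xi$ depend on the selection, whereas we fix it. Thus their condition implies ours whenever the zero-mean selection at $\xs$ is unique, and the two coincide for single-valued operators. We do not cover families for which $a^\star_\xi$ must vary. Their discontinuous example satisfies both of our assumptions, with $\rho=0$, $\mu=\delta=2$ and $(a_1^\star,a_2^\star)=(2,-2)$, although its first operator is not strongly monotone.

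Most other work uses the stronger two-point condition
\begin{equation}\label{eq:twopoint}
\E_\xi\sqn{(A_\xi-A)(x)-(A_\xi-A)(y)}\le\delta^2\sqn{x-y}\qquad\text{for all }x,y,
\end{equation}
or a variant of it \citep{kha23,lin23,bez23,gas24}. Similarity at the solution only is used for minimization by \citet{ric24} and \citet{tov25}, in both cases with convex components.

\section{The Debiased Resolvent Estimator (DRE)}

Algorithm~\ref{alg:dre} estimates $\hat x$ using \emph{shifts} $h=(h_\xi)$ with $\E_\xi h_\xi=0$. The shifts approximate the $a_\xi^\star$, and we measure their error by
\[
R(h)\eqdef\frac1\delta\Big(\E_\xi\sqn{h_\xi-a_\xi^\star}\Big)^{1/2}.
\]
The algorithm runs a stochastic proximal method on the inclusion defining $\hat x$, stops at a random time, and extrapolates. All its stepsizes satisfy $\gamma_t\rho\le\frac12$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in\cX$, shifts $h$, and one of two options:
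\STATE \quad Option I (any $\cD$): $T\eqdef\lceil4800\,\ell\kappa^2/\chi\rceil$, $s_t\eqdef t$, $\pi_j\eqdef2^{-j}$
\STATE \quad Option II (finite sums): $T\eqdef\lceil280\,\kappa\sqrt{n/\chi}\rceil$, $s_t\eqdef t/2$, $\pi_j\eqdef3^{-j}$, $g_1=\cdots=g_n\eqdef0$
\STATE Draw $J\in\{0,\ldots,\ell\}$ with $\mathrm{Prob}(J=j)=\pi_j$ for $1\le j\le\ell$, and set $y_0\eqdef x$
\FOR{$t=0,\ldots,2^JT-1$}
\STATE Draw a fresh $\xi\sim\cD$, and set $\gamma_t\eqdef1/\big(\chi\mu(2+s_t)\big)$
\STATE $u_t\eqdef0$ in Option I, and $u_t\eqdef g_\xi-\frac1n\sum_{i=1}^ng_i$ in Option II
\STATE $y_{t+1}\eqdef(I+\gamma_tA_\xi)^{-1}\Big(\dfrac{2x+s_ty_t+u_t}{2+s_t}+\gamma_th_\xi\Big)$
\STATE In Option II, overwrite $g_\xi$ with $s_t(y_t-y_{t+1})+u_t$
\ENDFOR
\STATE $Y\eqdef y_T$ if $J=0$, and $Y\eqdef y_T+(y_{2^JT}-y_{2^{J-1}T})/\pi_J$ otherwise
\STATE \textbf{Output:} $(Y,y)$, where $y\eqdef y_T$
\end{algorithmic}
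\caption{Debiased Resolvent Estimator, $\algname{DRE}(x,h)$}
\label{alg:dre}
\end{algorithm}

\begin{theorem}\label{th:dre}
Let Assumptions~\ref{as:hypo} and \ref{as:sim} hold. Let $x\in\cX$, let $h$ be shifts with $R(h)<\infty$, and put $\eta\eqdef(\|\hat x-\xs\|+R(h))/20$. With either option, the output of $\algname{DRE}(x,h)$ satisfies $y\in\mathrm{dom}(A)$ and
\begin{equation}\label{eq:dre}
\|\E Y-\hat x\|\le\frac\eta\chi,\qquad \E\sqn{Y-\hat x}\le\frac{\eta^2}\chi,\qquad\E\sqn{y-\hat x}\le\frac{\eta^2}\chi.
\end{equation}
The expected number of resolvents is $\cO(\ell+\ell^2\kappa^2/\chi)$ with Option I, and $\cO(1+\kappa\sqrt{n/\chi})$ with Option II.
\end{theorem}

The bound on the bias is $\sqrt\chi$ times smaller than the bound on the root-mean-square error. This is the right balance for $\chi$ proximal steps, over which biases add up linearly and fluctuations add up in squares. Asking the inner iteration itself for accuracy $\eta/\chi$ would lead to the total costs $\chi\kappa^2$ and $\chi\kappa\sqrt n$.

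The ingredients of \algname{DRE} are known. The inner loop of Option I is the stochastic proximal point method, and our one-step estimate for it is that of \citet[Theorem~1]{sad24}. The inner loop of Option II is \algname{Point-SAGA} \citep{def16}, with decreasing stepsizes in the spirit of \citet{cha18}. The random extrapolation is multilevel Monte Carlo \citep{gil08,rhe15}. It was applied to proximal points of convex functions by \citet{asi21}, and to resolvents of Lipschitz nonmonotone operators by \citet{ala24}. Here no Lipschitz constant or uniform variance bound is available, and the errors in \eqref{eq:dre} vanish as $x$ and $h$ approach their optimal values.

\section{The Loopless Debiased Proximal Point Method (L-DPP)}

Our first method applies to any distribution. As in \algname{L-SVRP} \citep{kha23,sad24}, its shifts come from a snapshot that is renewed at random times. Only $w^k$ and $a(w^k)$ are kept, and $h^k_\xi$ is computed by one evaluation when $\xi$ is drawn. With Option I, the method stores a constant number of vectors.

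\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $x^0=w^0\in\mathrm{dom}(A)$, probability $p\in(0,1]$
\FOR{$k=0,1,\ldots$}
\STATE $(x^{k+1},y^k)\eqdef\algname{DRE}(x^k,h^k)$, where $h^k_\xi\eqdef a_\xi(w^k)-a(w^k)$
\STATE Independently, set $w^{k+1}\eqdef y^k$ with probability $p$, and $w^{k+1}\eqdef w^k$ otherwise
\ENDFOR
\end{algorithmic}
\caption{Loopless Debiased Proximal Point Method (\algname{L-DPP})}
\end{algorithm}

\begin{theorem}\label{th:loopless}
Consider Problem~\eqref{eq:prob} under Assumptions~\ref{as:hypo} and \ref{as:sim}. For every $k\ge0$, the iterates of \algname{L-DPP} satisfy
\begin{equation}\label{eq:rate}
\E V^k\le\max\Big\{1-\frac1{4\chi},\,1-\frac p2\Big\}^kV^0,\qquad\text{where}\quad V^k\eqdef\sqn{x^k-\xs}+\frac{R(h^k)^2}{4p\chi}.
\end{equation}
In particular, $x^k\to\xs$ almost surely.
\end{theorem}

Take $p=1/(2\chi)$, so that $V^0\le\frac32\sqn{x^0-\xs}$. For $0<\epsilon\le V^0/2$, we have $\E\sqn{x^k-\xs}\le\epsilon$ after $\lceil4\chi\log(V^0/\epsilon)\rceil$ iterations. With Option I, the expected cost is
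\[
\cO\Big(\big(\kappa^2\ell^2+\chi\ell\big)\log\frac{V^0}\epsilon\Big)\ \text{calls}\qquad\text{and}\qquad\cO\Big(\log\frac{V^0}\epsilon\Big)\ \text{evaluations of }A.
\]
For $\rho=\cO(\mu)$, these are the costs given by \citet[Theorem~3]{sad24} with snapshot probability $1/(1+\kappa^2)$, now without monotonicity. For all $\rho\le\delta^2/\mu$, the number of calls grows by at most a factor $\cO(\ell^2)$.

\section{Debiased Proximal Point with Pairwise Corrections (Pair-DPP)}

For finite sums, we store the shifts in a table and dispense with $A$. Expected similarity compares operators at a common point, so we update the table from the difference of two operators at one point. The update is a step of randomized gossip \citep{boy06} on the vectors $a_i(y^k)-h_i$, and it preserves $\sum_ih_i=0$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $x^0\in\cX$, and $h^0\in\cX^n$ with $\sum_ih_i^0=0$ (for instance $h^0=0$)
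\FOR{$k=0,1,\ldots$}
\STATE $(x^{k+1},y^k)\eqdef\algname{DRE}(x^k,h^k)$, and $h\eqdef h^k$
\FOR{$\lceil n/\chi\rceil$ rounds}
\STATE Draw $i,j\in[n]$ independently and uniformly
\STATE $c\eqdef\frac12\big(a_i(y^k)-h_i-a_j(y^k)+h_j\big)$; add $c$ to $h_i$ and subtract $c$ from $h_j$
\ENDFOR
\STATE $h^{k+1}\eqdef h$
\ENDFOR
\end{algorithmic}
\caption{Debiased Proximal Point with Pairwise Corrections (\algname{Pair-DPP})}
\end{algorithm}

\begin{theorem}\label{th:pair}
Consider Problem~\eqref{eq:sum} under Assumptions~\ref{as:hypo} and \ref{as:sim}. Define $V^k$ as in \eqref{eq:rate}, with $p\eqdef1-(1-1/n)^{\lceil n/\chi\rceil}\ge1/(2\chi)$. For every $k\ge0$, the iterates of \algname{Pair-DPP} satisfy
\[
\E V^k\le\Big(1-\frac1{4\chi}\Big)^kV^0,
\]
and $x^k\to\xs$ almost surely. For $0<\epsilon\le V^0/2$, the better of the two options reaches $\E\sqn{x^k-\xs}\le\epsilon$ with an expected number of calls
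\begin{equation}\label{eq:upper}
\cO\left(\Big(n+\min\big\{\chi\ell+\kappa^2\ell^2,\ \chi+\kappa\sqrt{n\chi}\big\}\Big)\log\frac{V^0}\epsilon\right).
\end{equation}
\end{theorem}

Like \algname{Point-SAGA}, this method only accesses uniformly sampled operators, although it uses evaluations as well as resolvents. Theorem~4 of \citet{sad24} requires an average similarity condition, with a constant $\tilde\delta$, that compares the operators at $n$ different points. It gives the factor $n+\tilde\delta^2/\mu^2$. Theorem~\ref{th:pair} needs only expected similarity, and its dependence on $\kappa$ is linear for every fixed $n$ and $\chi$.

For $\chi=\cO(1)$, the factor in \eqref{eq:upper} is $\cO(n+\kappa\sqrt n)$. This order is familiar under two-point similarity: \citet{bez23} obtain it, with a matching lower bound, for monotone Lipschitz components. Our contribution is the dependence on $\chi$. For minimization under \eqref{eq:twopoint}, the bounds of \citet{lin23} allow nonconvex components at no extra cost, so one might expect the factor $\sqrt\chi$ to be removable. The next section shows that in our setting it is not.

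\section{Lower Bounds}\label{sec:lower}

Consider Problem~\eqref{eq:sum} with single-valued operators on a coordinate space, and $x^0=0$. A call chooses $i$ and $z$, and returns either $A_i(z)$ or $(I+\gamma A_i)^{-1}(z)$ for a chosen $\gamma>0$ with $\gamma\rho<1$. This is the range in which Assumption~\ref{as:hypo} guarantees that the resolvent is well defined.

Following \citet{car20}, an algorithm is \emph{zero-respecting} if every nonzero coordinate of a query point, or of the output, was nonzero in some earlier answer. Indices, stepsizes and query points can otherwise be adaptive and random, and memory is unlimited. The class contains all linear-span methods, including those of this paper and of \citet{sad24} when initialized at zero.

\begin{theorem}\label{th:lower}
Let $n\ge2$, $\mu>0$, $\rho\ge32\mu$ and $\kappa^2\ge2048n$, and let $N\ge1$ be an integer. For each of the two values
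\[
\Theta_1\eqdef\frac{\min\{\kappa^2,\kappa\sqrt{n\chi}\}}{12288},\qquad\Theta_2\eqdef\frac\chi{16\ell}
\]
of $\Theta$, there is an instance of \eqref{eq:sum} with $\xs\ne0$, satisfying Assumptions~\ref{as:hypo} and \ref{as:sim}, on which every output $x$ produced by a zero-respecting algorithm after at most $N$ calls satisfies
\begin{equation}\label{eq:lower}
\sqn{x-\xs}\ge\tfrac12e^{-N/\Theta}\sqn{x^0-\xs}.
\end{equation}
In these instances the $A_i$ are Lipschitz and defined everywhere, and $A$ is $\mu$-strongly monotone.
\end{theorem}

The bound holds for every realization of the algorithm's randomness. By Markov's inequality, an algorithm making at most $N/2$ calls in expectation has an expected squared error of at least half the right-hand side of \eqref{eq:lower}. Hence, in the parameter range of the theorem, \eqref{eq:upper} is optimal up to a constant when $n\chi\le\kappa^2$, and up to powers of $\ell$ otherwise. In particular, the dependence on $\kappa^2$ obtained by \citet{sad24} becomes unavoidable once $\chi\ge\kappa^2/n$. We leave open whether the powers of $\ell$ can be removed.

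The bound $\Theta_2$ only reflects the restriction $\gamma\rho<1$. The main bound $\Theta_1$ does not depend on it: it holds for all $\gamma>0$ if the oracle may choose which solution of $y+\gamma A_i(y)=z$ to return.

Parallel chains whose links alternate between operators are standard in finite-sum lower bounds \citep{woo16,lan18,han24}. The new difficulty is to make the chains $\sqrt\chi$ times longer while keeping $\delta$ fixed and the average monotone. We realize suitable quadratic forms by triangular matrices, on a polytope on which the operators differ little relative to the distance to $\xs$. We then extend them to the whole space by the normal map construction of \citet{rob92}.

\newpage
\appendix

\noindent{\huge\textbf{Appendix}}

\section{Proof of Lemma~\ref{lem:ppm}}

Since $2\chi\mu(x-\hat x)\in A(\hat x)$, inequality \eqref{eq:growth} gives $2\abr{x-\hat x,\hat x-\xs}\ge\sqn{\hat x-\xs}/\chi$. Hence
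\[
\sqn{x-\xs}\ge\sqn{\hat x-\xs}+2\abr{x-\hat x,\hat x-\xs}\ge(1+1/\chi)\sqn{\hat x-\xs}.
\]

\section{Proof of Theorem~\ref{th:dre}}

\paragraph{The subproblem.}
Define
\[
B_\xi(z)\eqdef\frac{A_\xi(z)-h_\xi}{\chi\mu}+2(z-x).
\]
This operator is $1$-strongly monotone, because $\rho\le\chi\mu$. Let $\hat a\eqdef2\chi\mu(x-\hat x)\in A(\hat x)$, and let $\hat a_\xi$ be a selection at $\hat x$ with mean $\hat a$ satisfying \eqref{eq:sim}. Then
\[
b_\xi\eqdef\frac{\hat a_\xi-\hat a-h_\xi}{\chi\mu}\in B_\xi(\hat x),\qquad\E_\xi b_\xi=0.
\]
Adding and subtracting $a^\star_\xi$ and using Minkowski's inequality, we get
\begin{equation}\label{eq:sigma}
\sigma\eqdef\big(\E_\xi\sqn{b_\xi}\big)^{1/2}\le\frac{\delta\|\hat x-\xs\|+\delta R(h)}{\chi\mu}=\frac{20\kappa\eta}\chi.
\end{equation}

We regard $(y_t)$ as an infinite sequence independent of $J$, and write $r_t\eqdef\E\sqn{y_t-\hat x}$. For $t\ge1$, the point $y_t$ is the output of a resolvent, so it lies in the common domain. If $\xi$ is the sample drawn at step $t$, the update says that $g^+\eqdef s_t(y_t-y_{t+1})+u_t\in B_\xi(y_{t+1})$. Therefore
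\begin{align}
s_t(y_{t+1}-\hat x)+(g^+-b_\xi)&=s_t(y_t-\hat x)+(u_t-b_\xi),\label{eq:id}\\
\abr{g^+-b_\xi,y_{t+1}-\hat x}&\ge\sqn{y_{t+1}-\hat x}.\label{eq:sm}
\end{align}
In both options, $u_t-b_\xi$ has mean zero given the past.

\paragraph{Inner convergence, Option I.}
By \eqref{eq:sm} and the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:id} has norm at least $(t+1)\|y_{t+1}-\hat x\|$. Thus $(t+1)^2r_{t+1}\le t^2r_t+\sigma^2$ for $t\ge0$, and
\begin{equation}\label{eq:inner1}
r_t\le\sigma^2/t\qquad(t\ge1).
\end{equation}

\paragraph{Inner convergence, Option II.}
Let $S_t\eqdef\E\sum_i\sqn{g_i-b_i}$, computed just before step $t$. Step $0$ is the same as in Option I and leaves the table equal to zero, so $r_1\le\sigma^2$ and $S_1=n\sigma^2$.

The vector $u_t-b_\xi$ is $g_\xi-b_\xi$ minus its conditional mean, so $\E\sqn{u_t-b_\xi}\le S_t/n$. Squaring \eqref{eq:id} and using \eqref{eq:sm} gives
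\[
(s_t^2+2s_t)r_{t+1}+\E\sqn{g^+-b_\xi}\le s_t^2r_t+S_t/n.
\]
We also have $S_{t+1}=S_t-S_t/n+\E\sqn{g^+-b_\xi}$, and $s_{t+1}^2\le s_t^2+2s_t$ for $t\ge1$. Hence $s_t^2r_t+S_t$ is nonincreasing for $t\ge1$, and
\begin{equation}\label{eq:inner2}
r_t\le(1+4n)\sigma^2/t^2\le5n\sigma^2/t^2\qquad(t\ge1).
\end{equation}

\paragraph{Extrapolation.}
Put $Z_j\eqdef y_{2^jT}-y_{2^{j-1}T}$. The independence of $J$ gives
\[
\E Y=\E y_T+\sum_{j=1}^\ell\E Z_j=\E y_{2^\ell T},\qquad\E\sqn{Y-y_T}=\sum_{j=1}^\ell\frac{\E\sqn{Z_j}}{\pi_j}.
\]

In Option I, let $v\eqdef\sigma^2/T$. By \eqref{eq:sigma} and the choice of $T$, we have $v\le\eta^2/(12\ell\chi)$. By \eqref{eq:inner1} and Minkowski's inequality, $\E\sqn{Z_j}\le(1+\sqrt2)^22^{-j}v\le6\cdot2^{-j}v$. Hence
\[
\E\sqn{Y-\hat x}\le(1+\sqrt{6\ell})^2v\le12\ell v\le\eta^2/\chi.
\]

In Option II, let $v\eqdef5n\sigma^2/T^2$, so that $v\le2000\eta^2/(280^2\chi)\le\eta^2/(39\chi)$. By \eqref{eq:inner2}, $\E\sqn{Z_j}\le9\cdot4^{-j}v$. Since $\sum_{j\ge1}(3/4)^j=3$,
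\[
\E\sqn{Y-\hat x}\le(1+\sqrt{27})^2v\le39v\le\eta^2/\chi.
\]

In both options, $r_T\le v\le\eta^2/\chi$ and $\sqn{\E Y-\hat x}\le r_{2^\ell T}\le2^{-\ell}v\le\eta^2/\chi^2$. This proves \eqref{eq:dre}. The expected number of steps is at most $T(1+\sum_{j=1}^\ell2^j\pi_j)$. This equals $(\ell+1)T$ in Option I and is at most $3T$ in Option II.

\section{Proof of Theorem~\ref{th:loopless}}\label{app:loopless}

Let $\E_k$ be the expectation given everything before iteration $k$. Write $r\eqdef\|\hat x^k-\xs\|$, $R\eqdef R(h^k)$ and $\eta\eqdef(r+R)/20$. Using $2rR\le r^2+R^2$, we have
\[
\psi\eqdef2r\eta+\eta^2\le0.155\,r^2+0.055\,R^2\le\frac{r^2}5+\frac{R^2}{10}.
\]
Expanding the squares around $\hat x^k$ and applying Theorem~\ref{th:dre}, with $\chi\ge1$, gives
\begin{equation}\label{eq:step}
\E_k\sqn{x^{k+1}-\xs}\le r^2+\frac\psi\chi,\qquad\E_k\sqn{y^k-\xs}\le r^2+\psi.
\end{equation}
If the snapshot is renewed, then $R(h^{k+1})\le\|y^k-\xs\|$ by \eqref{eq:sim}. Otherwise $h^{k+1}=h^k$. Thus
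\begin{equation}\label{eq:shift}
\E_kR(h^{k+1})^2\le(1-p)R^2+p\,\E_k\sqn{y^k-\xs}.
\end{equation}
From \eqref{eq:step} and \eqref{eq:shift},
\begin{align*}
\E_kV^{k+1}&\le\Big(1+\frac1{4\chi}\Big)r^2+\frac{5\psi}{4\chi}+(1-p)\frac{R^2}{4p\chi}\\
&\le\Big(1+\frac1{2\chi}\Big)r^2+\Big(1-\frac p2\Big)\frac{R^2}{4p\chi}.
\end{align*}
By Lemma~\ref{lem:ppm},
\[
\Big(1+\frac1{2\chi}\Big)r^2\le\Big(1-\frac1{2(\chi+1)}\Big)\sqn{x^k-\xs}\le\Big(1-\frac1{4\chi}\Big)\sqn{x^k-\xs}.
\]
Induction on $k$ yields \eqref{eq:rate}. Finally, $\E\sum_kV^k<\infty$, so $V^k\to0$ almost surely.

\section{Proof of Theorem~\ref{th:pair}}

Appendix~\ref{app:loopless} uses only two properties of the shifts: they have mean zero, and they satisfy \eqref{eq:shift}. The first holds by construction. We check the second.

Condition on $y^k$, and put $\Delta_i\eqdef h_i-a_i^\star$ and $e_i\eqdef a_i(y^k)-a(y^k)-a_i^\star$. Both families sum to zero. A round with indices $i\ne j$ preserves $\Delta_i+\Delta_j$ and replaces $\Delta_i-\Delta_j$ by $e_i-e_j$. By the parallelogram law, it changes $\sum_l\sqn{\Delta_l}=n\delta^2R(h)^2$ by
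\[
\tfrac12\sqn{e_i-e_j}-\tfrac12\sqn{\Delta_i-\Delta_j}.
\]
This formula also holds for $i=j$, when nothing changes. Its mean over $(i,j)$ is
\[
\frac1n\sum_l\sqn{e_l}-\frac1n\sum_l\sqn{\Delta_l}\le\delta^2\sqn{y^k-\xs}-\delta^2R(h)^2.
\]
So the conditional mean of $R^2$ after one round is at most $(1-\frac1n)R(h)^2+\frac1n\sqn{y^k-\xs}$. Iterating over $\lceil n/\chi\rceil$ rounds gives \eqref{eq:shift} with the stated $p$. Since $p\ge1-e^{-1/\chi}\ge1/(2\chi)$, the convergence claims follow.

Accuracy $\epsilon$ is reached after $\lceil4\chi\log(V^0/\epsilon)\rceil$ iterations. Each uses $2\lceil n/\chi\rceil$ evaluations and one run of \algname{DRE}, so Theorem~\ref{th:dre} gives \eqref{eq:upper}.

\section{Proof of Theorem~\ref{th:lower}}

In $\R^m$, let $E_t$ be the span of the first $t$ coordinate vectors, with $E_0=\{0\}$.

\subsection{The Bound \texorpdfstring{$\Theta_1$}{Theta 1}}

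Set
\[
H\eqdef\min\Big\{\frac\rho{16\mu},\frac{\kappa^2}{1024n}\Big\}\ge2,\qquad W\eqdef\Big\lfloor\frac\kappa{32\sqrt{nH}}\Big\rfloor\ge1,\qquad q\eqdef1-\frac1H,\qquad m\eqdef(N+1)W.
\]

\paragraph{Step 1: one chain.}
Split $[m]$ into the blocks $I_k\eqdef\{(k-1)W+1,\ldots,kW\}$, for $1\le k\le N+1$. Define a vector $c\in\R^m$ with positive entries by
\[
c_s^2\eqdef\frac{q^k}W+q^k\,\mathbf 1_{\{s=kW\}}+2\sum_{l>N+1}q^l\;\mathbf 1_{\{s=m\}}\qquad(s\in I_k).
\]
This vector will be the solution on one chain. Its tails $\Gamma_s\eqdef\sum_{r\ge s}c_r^2$ lie between $2Hq^k-q^k$ and $2Hq^k$ for $s\in I_k$. In particular,
\begin{equation}\label{eq:tails}
Hq^k\le\Gamma_s\le2Hq^k\quad(s\in I_k),\qquad\sqn c=\Gamma_1=2Hq.
\end{equation}
Let $D$ be the lower bidiagonal matrix given by $(Dv)_s\eqdef v_s/c_s-v_{s-1}/c_{s-1}$, where $v_0/c_0$ means $0$. If $d=Dv$, then $v_s=c_s\sum_{r\le s}d_r$, and so
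\begin{equation}\label{eq:gram}
\sqn v=\sum_{r,s}\Gamma_{\max\{r,s\}}d_rd_s.
\end{equation}
Let $\Pi_k(d)\eqdef\sum_{s\in I_k}d_s$, and split it as $\Pi_k^+(d)+\Pi_k^-(d)$ according to whether $s$ is even or odd. With $\alpha_k\eqdef2\mu Hq^k$, define three quadratic forms:
\begin{align*}
Q_0(d)&\eqdef\mu\sum_{r,s}\Gamma_{\max\{r,s\}}d_rd_s+\sum_k\sum_{s\in I_k}(\alpha_k-\mu\Gamma_s)d_s^2-\sum_k\alpha_k\Pi_k(d)^2,\\
Q_\pm(d)&\eqdef2\sum_k\alpha_k\Pi_k^\pm(d)^2.
\end{align*}
For $\circ\in\{0,+,-\}$, let $U_\circ$ be the unique \emph{upper triangular} matrix with $d^\top U_\circ d=Q_\circ(d)$ for all $d$, and set
\[
M_\circ(x)\eqdef D^\top U_\circ D(x-c).
\]
Then $M_\circ(c)=0$ and $\abr{M_\circ(x)-M_\circ(x'),x-x'}=Q_\circ(D(x-x'))$. We need three properties of these maps.

\emph{(a) Monotonicity.} Let $d=Dv$. Since $\Pi_k(d)=v_{kW}/c_{kW}-v_{(k-1)W}/c_{(k-1)W}$, the $\alpha_k$ decrease, and $c_{kW}^2\ge q^k$, we have
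\[
\sum_k\alpha_k\Pi_k(d)^2\le4\sum_k\alpha_k\frac{v_{kW}^2}{c_{kW}^2}\le8\mu H\sqn v.
\]
The middle sum in $Q_0$ is nonnegative by \eqref{eq:tails}, and $Q_++Q_-\ge\sum_k\alpha_k\Pi_k^2$. With \eqref{eq:gram}, this gives
\begin{equation}\label{eq:forms}
Q_\pm(d)\ge0,\qquad Q_0(d)\ge(\mu-8\mu H)\sqn v,\qquad(Q_0+Q_++Q_-)(d)\ge\mu\sqn v.
\end{equation}

\emph{(b) Size on a polytope.} Let
\[
C\eqdef\{x\in\R^m:1\ge x_1/c_1\ge\cdots\ge x_m/c_m\ge0\},
\]
which contains $c$. For $x\in C$, the vector $d\eqdef D(c-x)$ is nonnegative. Keeping in \eqref{eq:gram} only the pairs $(r,s)$ in a common block gives
\[
\sqn{x-c}\ge H\sum_kq^k\Pi_k(d)^2.
\]
The matrix $U_\pm$ is block diagonal, with entries in $[0,4\alpha_k]$ in block $k$. So $\tau\eqdef U_\pm d$ satisfies $0\le\tau_s\le4\alpha_k\Pi_k(d)$ for $s\in I_k$. Put $\tau_{m+1}\eqdef0$. We have $(\tau_s-\tau_{s+1})^2\le\tau_s^2+\tau_{s+1}^2$, and $c_r^2\ge q^k/W$ for all $r\le kW$. Hence
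\begin{equation}\label{eq:size}
\sqn{M_\pm(x)}=\sum_s\frac{(\tau_s-\tau_{s+1})^2}{c_s^2}\le\sum_kW\cdot\frac{2W}{q^k}\cdot16\alpha_k^2\Pi_k(d)^2\le128\mu^2HW^2\sqn{x-c}\qquad(x\in C).
\end{equation}

\emph{(c) Invariant subspaces.} Let $x\in E_t$ with $t<m$. Then $(x_s-c_s)/c_s=-1$ for all $s>t$, so $D(x-c)\in E_{t+1}$. Both $U_\circ$ and $D^\top$ are upper triangular. Therefore $M_\circ(x)\in E_t$ whenever the diagonal entry of $U_\circ$ at position $t+1$ is zero. The diagonal entries of $U_0$ are $\mu\Gamma_s+(\alpha_k-\mu\Gamma_s)-\alpha_k=0$, and every second diagonal entry of $U_\pm$ is zero. Thus $M_0$ maps every $E_t$ into itself. Each of $M_+$ and $M_-$ maps at least one of $E_t$ and $E_{t+1}$ into itself.

\paragraph{Step 2: the instance.}
Let $n'\eqdef\lfloor n/2\rfloor\ge n/3$, $\cX\eqdef(\R^m)^{n'}$ and $\xs\eqdef(c,\ldots,c)$. We call the $n'$ factors chains. Let $F_0$ apply $M_0$ to every chain. For $j\in[n']$, obtain $F_{2j-1}$ and $F_{2j}$ from $F_0$ by adding $nM_+$ and $nM_-$, respectively, acting on chain $j$ only. If $n$ is odd, let $F_n\eqdef F_0$. The average $F$ of $F_1,\ldots,F_n$ applies $M_0+M_++M_-$ to every chain.

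Let $P$ be the projection onto $C^{n'}$, let $L$ be a common Lipschitz constant of the affine maps $F_i$, and define
\[
A_i(x)\eqdef2F_i(Px)+\Lambda(x-Px),\qquad\Lambda\eqdef L^2/\mu+2\mu.
\]
These maps are Lipschitz and vanish at $\xs$.

To check Assumption~\ref{as:hypo}, take $x,x'\in\cX$, and put $v\eqdef Px-Px'$ and $w\eqdef x-x'-v$. Firm nonexpansiveness of $P$ gives $\abr{v,w}\ge0$. Let $G$ be any $L$-Lipschitz map with $\abr{G(Px)-G(Px'),v}\ge\beta\sqn v$. Using $2L\|v\|\|w\|\le\mu\sqn v+(L^2/\mu)\sqn w$, we get
\begin{equation}\label{eq:normal}
\abr{2G(Px)-2G(Px')+\Lambda w,\ v+w}\ge(2\beta-\mu)\sqn v+2\mu\sqn w+2\mu\abr{v,w}.
\end{equation}
For $G=F$, \eqref{eq:forms} allows $\beta=\mu$, and the right-hand side is at least $\mu\sqn{v+w}$. So $A$ is $\mu$-strongly monotone. For $G=F_i$, \eqref{eq:forms} allows $\beta=\mu-8\mu H$, and the right-hand side is at least $-16\mu H\sqn v\ge-\rho\sqn{x-x'}$. So $A_i$ is $\rho$-hypomonotone. Maximality follows from continuity.

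For Assumption~\ref{as:sim}, take $a_i^\star=0$. The mean minimizes the mean squared deviation, so \eqref{eq:size} gives
\[
\frac1n\sum_{i=1}^n\sqn{A_i(x)-A(x)}\le\frac4n\sum_{i=1}^n\sqn{F_i(Px)-F_0(Px)}\le1024\,n\mu^2HW^2\sqn{Px-\xs}\le\delta^2\sqn{x-\xs}.
\]

\paragraph{Step 3: one call reveals at most one coordinate.}
Suppose that fewer than $N$ calls have been made, and that all answers lie in $E\eqdef E_{t_1}\times\cdots\times E_{t_{n'}}$, where $\sum_jt_j$ is at most the number of calls. The next query point $z$ lies in $E$. Let $i$ be the queried index. By (c), $F_i$ maps into itself a subspace $E'\supseteq E$ of the same form, obtained by increasing at most one $t_j$ by one.

The projection $P$ also maps $E'$ into itself. Indeed, setting the coordinates outside $E'$ to zero maps $C^{n'}$ into itself and does not increase the distance to any point of $E'$. Hence $A_i$ maps $E'$ into itself, and $A_i(z)\in E'$.

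On $E'$, the map $I+\gamma A_i$ is $(1+\gamma\Lambda)I$ plus a bounded continuous map. It is therefore onto $E'$, by Brouwer's theorem. So for every $\gamma>0$, the equation $y+\gamma A_i(y)=z$ has a solution in $E'$. For $\gamma\rho<1$, this is its only solution in $\cX$.

By induction, an output $x$ produced after at most $N$ calls lies in some $E_{t_1}\times\cdots\times E_{t_{n'}}$ with $\sum_jt_j\le N<m$.

\paragraph{Step 4: the error.}
By \eqref{eq:tails}, $\Gamma_{t+1}\ge\frac12q^{t/W}\sqn c$ for $0\le t<m$. Convexity of $t\mapsto q^{t/W}$ and the bound $q\ge e^{-2/H}$ give
\[
\frac{\sqn{x-\xs}}{\sqn{\xs}}\ge\frac1{n'}\sum_{j=1}^{n'}\frac{\Gamma_{t_j+1}}{\sqn c}\ge\frac12q^{N/(n'W)}\ge\frac12\exp\Big(-\frac{2N}{n'WH}\Big).
\]
Finally, $W\ge\kappa/(64\sqrt{nH})$, so
\[
\frac{n'WH}2\ge\frac{\kappa\sqrt{nH}}{384}=\frac1{384}\min\Big\{\frac{\kappa\sqrt{n(\chi-1)}}4,\frac{\kappa^2}{32}\Big\}\ge\Theta_1.
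\]

\subsection{The Bound \texorpdfstring{$\Theta_2$}{Theta 2}}

Now let $\theta\eqdef1-1/\chi\ge32/33$ and $c_s\eqdef\theta^{2s-1}$. On $\cX=\R^m$, with $m$ chosen below, define
\[
S(x)_1\eqdef1,\qquad S(x)_{s+1}\eqdef\min\big\{\theta c_s,\ \max\{x_s-c_s/\chi,0\}\big\},\qquad A_i\eqdef A\eqdef(\mu+\rho)I-\rho S.
\]
The map $S$ is nonexpansive, so $A$ is Lipschitz and $\mu$-strongly monotone, and both assumptions hold. Since $\theta S(c)=c$, the solution is $\xs=c$. Note that $0\le S(x)_s\le c_s/\theta$ for all $x$ and $s$.

Let $z\in E_t$. Then $A(z)\in E_{t+1}$. Let $y\eqdef(I+\gamma A)^{-1}(z)$ with $\gamma\rho<1$. For $s>t$,
\[
0\le y_s=\frac{\gamma\rho\,S(y)_s}{1+\gamma(\mu+\rho)}\le\frac{S(y)_s}2,\qquad S(y)_{s+1}\le y_s.
\]
Because $2\theta\ge2\theta^2\ge\sqrt2$, induction gives $y_{t+j}/c_{t+j}\le2^{-j/2}$ for $j\ge1$. For $j\ge2\ell$ this ratio is at most $1/\chi$, which forces $S(y)_{t+j+1}=0$. Thus $y\in E_{t+2\ell}$.

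After at most $N$ calls, the output $x$ therefore lies in $E_{2\ell N}$. For $m$ large enough, using $\theta\ge e^{-2/\chi}$,
\[
\frac{\sqn{x-\xs}}{\sqn{\xs}}\ge\frac{\theta^{8\ell N}-\theta^{4m}}{1-\theta^{4m}}\ge\frac12\theta^{8\ell N}\ge\frac12e^{-16\ell N/\chi}=\frac12e^{-N/\Theta_2}.
\]

\end{document}
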